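# Tight Description and Communication Bounds for Tree Embeddings of High Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ahanchi, Andoni, Hajiaghayi, Knittel, and Zhong (SPAA 2023) gave a massively parallel embedding of $n$ Euclidean points with polynomial aspect ratio into a random tree, with distortion $\tilde O(\log^{3/2} n)$. Their partition of space fits on one machine, and each machine locates its own points in the tree. We determine how much distortion such a design must incur.

Consider $n$ points in $[\Delta]^d$, where $\Delta\ge n^2$, $d\ge\log n+1$, and both are polynomially bounded. Allow shared randomness and unrestricted computation, and let $1\le S\le n$. If the map from points to the tree must be described in $S$ bits, the optimal distortion is $\Theta(\log n+\log^{3/2}(n/S))$. If two machines share the input and must locate their own points after exchanging $S$ bits, it is $\Theta(\log n+\sqrt{\log n}\,\log(n/S))$. The lower bounds hold for arbitrary weighted trees. Thus the exponent $3/2$ is optimal for every budget up to $n^{1-\varepsilon}$, yet a sublinear budget suffices for distortion $O(\log n)$.

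We also show that beating distortion $\log^{3/2}n$ takes $\Omega(\log_s n)$ massively parallel rounds, when the local memory bound $s$ is never exceeded and each point's location is output by a predetermined machine.

**Keywords:** Massively Parallel Computation; tree embeddings; lower bounds

## 1 INTRODUCTION

Many problems on a metric space become easy once the metric is replaced by a tree. Following Alon, Karp, Peleg, and West [2] and Bartal [5], Fakcharoenphol, Rao, and Talwar [12] showed that every $n$-point metric embeds into a random dominating tree with expected distortion $O(\log n)$. This is optimal even in the plane.

For Euclidean inputs with polynomial aspect ratio, Ahanchi et al. [1] obtained distortion $O(\log^{3/2}n\sqrt{\log\log n})$ in a constant number of rounds of Massively Parallel Computation (MPC). Their guiding requirement is that the whole partition should fit in local memory. A machine can then find the root-to-leaf path of a point without seeing any other point.

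Goranci et al. [13] later reached distortion $O_\varepsilon(\log n)$ with local memory $s$, in $O(\log_s n)$ rounds and $\tilde O(n^{1+\varepsilon})$ total space. Bhore et al. [7] obtained distortion $O(\log n)$ for doubling metrics. These algorithms gather information about the neighborhood of every input point, so they give up the economy of [1]. This leads to our question:

> *How much must a tree embedding know about its input to beat distortion $\log^{3/2}n$?*

We answer it up to a constant factor in the distortion, both for stored bits and for communicated bits. The two answers differ.

### 1.1 Models

Logarithms are base 2. The input is a set $P\subseteq[\Delta]^d$ of at most $n$ points. Throughout, $n$ is sufficiently large and

$$n^2\le\Delta\le n^{O(1)},\qquad \log n+1\le d\le n^{O(1)}. \tag{1}$$

All parties share a random string $\omega$, and computation is free. An algorithm assigns each point a vertex of a finite weighted tree $T$. The tree may have any size and shape, and may have Steiner vertices. The algorithm has **distortion $D$** if, for every input:

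1. with probability at least $1/2$, the tree *dominates* $P$, meaning that $\mathrm{dist}_T(p,q)\ge\|p-q\|_2$ for all $p,q\in P$;
2. $\mathbb E[\mathrm{dist}_T(p,q)]\le D\|p-q\|_2$ for all $p,q\in P$.

A publicly reported failure is modeled by sending all points to one vertex.

**Definition 1.** In an **$S$-bit description scheme**, an encoder sees $P$ and $\omega$ and writes $S$ bits. These bits and $\omega$ determine a tree $T$ and a map from $[\Delta]^d$ to its vertices. The guarantees are required only on $P$.

**Definition 2.** In an **$S$-bit protocol**, $P$ is split between two machines, which exchange at most $S$ bits in any number of rounds. The transcript and $\omega$ determine $T$. Each machine outputs a vertex for each of its points, and may use all of its own data to do so.

Definition 2 covers algorithms that output a path of named, weighted edges from the root for each point. Indeed, we can take $T$ to be the trie of all paths output on any input. Apart from a failure report, the embedding of [1] needs no bits in either model.

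For round complexity we use MPC with any number of machines. Each has an $s$-bit state, where $s\ge\log n$, and receives at most $s$ bits per round, for every input and every $\omega$. The input is a list of points in a fixed layout, and $T$ depends only on $\omega$ (it may again be a trie). For each position in the list, a machine fixed in advance outputs the vertex of that point.

### 1.2 Partitioning Methods for Tree Metrics

Our upper bounds combine two known methods. Write $B(x,r)$ for the closed Euclidean ball.

**1.2.1 Ball Partitioning [3, 11].** Centers arrive in $\mathbb R^\ell$ according to a Poisson process in space and time. Each point joins the earliest center within distance $r/2$. The cells have diameter at most $r$ and do not depend on the data.

**1.2.2 Random Centers [10, 12].** Give the points of a finite set $Y$ independent uniform priorities in $[0,1]$, and draw $\beta$ uniformly from $[1,2]$. The *center* $c_\sigma(p)$ of $p\in Y$ at scale $\sigma$ is the point of smallest priority in $Y\cap B(p,\beta\sigma)$.

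### 1.3 Our Contributions

All three theorems assume (1) and the models of Section 1.1.

**Theorem 1.** *For $1\le S\le n$, the optimal distortion of an $S$-bit description scheme is*
$$\Theta\big(\log n+\log^{3/2}(n/S)\big).$$

**Theorem 2.** *For $1\le S\le n$, the optimal distortion of an $S$-bit protocol is*
$$\Theta\big(\log n+\sqrt{\log n}\cdot\log(n/S)\big).$$

**Theorem 3.** *There is a constant $c>0$ such that every $R$-round MPC algorithm with $R+1\le c\log_s n$ has distortion $\Omega(\log^{3/2}n)$, regardless of its total space.*

Our upper bounds dominate with probability at least $1-1/n$. The protocol uses two rounds of broadcasts, and works for any number of machines if each broadcast bit is charged once. We do not claim that these upper bounds are time efficient or fully scalable.

**1.3.1 Methods: Lower Bounds.** An algorithm with little information must treat a typical pair of points almost obliviously. In a $k$-dimensional cube of side $w$, it must then put nearly all pairs at tree distance $\Omega(w\sqrt k)$. Using tree separators and an entropy inequality, we show that this stretches an $\Omega(1/w)$ fraction of unit steps to length $\Omega(w\sqrt k)$. Each scale therefore costs $\Omega(\sqrt k)$, and the argument applies to $\Omega(\log(n/S))$ scales.

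An encoder can find and repair the rare far pairs that collide, so for descriptions we can only take $k\approx\log(n/S)$. Two machines cannot afford to find these pairs, so for protocols we can take $k\approx\log n$.

**1.3.2 Methods: Upper Bounds.** Let $K\approx n/S$. We publish a sample of the input and use it as a set of centers until clusters have at most $K$ points. Inside such a cluster, we move each point to a nearby center before applying ball partitioning. This reduces the effective number of scales to $O(\log K)$. The move matters only near cell boundaries, so few further points need to be published.

**1.3.3 Applications.** The first two theorems immediately give the following.

**Corollary 1.** *Assume (1), and fix $\varepsilon\in(0,1)$.*

1. *Every description scheme or protocol with $S\le n^{1-\varepsilon}$ has distortion $\Omega_\varepsilon(\log^{3/2}n)$.*
2. *A description scheme can have distortion $O(\log n)$ if and only if $S\ge n/2^{O(\log^{2/3}n)}$.*
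3. *A protocol can have distortion $O(\log n)$ if and only if $S\ge n/2^{O(\sqrt{\log n})}$.*

In particular, the distortion of [1] is optimal up to a factor $O(\sqrt{\log\log n})$ among embeddings that fit on a machine with $n^{1-\varepsilon}$ bits. This remains true if the embedding is chosen after unlimited computation on the whole input.

**1.3.4 Related Lower Bounds.** To our knowledge, the best previous bound in these models was the $\Omega(\log n)$ bound for planar grids, which goes back to [2] and applies to all algorithms.

At a single scale, the $\Omega(\sqrt d)$ bound for Euclidean partitions [11] and the bounds for locality-sensitive hashing [17] are close in spirit to our Lemma 5. For online embeddings with aspect ratio $\Phi$, the bounds $\Omega(\min\{n,\log\Phi\})$ on the line [14] and $\tilde\Omega(\log n\log\Phi)$ for general metrics [6] are known; see [8] for an overview. Neither is superlogarithmic for Euclidean inputs with polynomial aspect ratio. The MPC lower bound of [7] concerns metrics accessed through a distance oracle.

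Our reductions borrow the direct-sum method of information complexity [4], the simulation of protocols by silent parties that may abort [16], and the polynomial method for MPC [18].

## 2 PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, and use three standard facts.

- If $Z_1,\dots,Z_g$ are independent, then $\sum_i I(Z_i;M)\le H(M)$.
- (Pinsker's inequality.) The law of $(Z,M)$ is within total variation distance $\sqrt{I(Z;M)/2}$ of the product of its marginals.
- (Johnson–Lindenstrauss [15].) A suitably scaled Gaussian map into $O(\log(g/\eta))$ dimensions multiplies all distances among $g$ given points by factors in $[1,3/2]$, with probability at least $1-\eta$.

The four lemmas in this section are known.

**Lemma 1** ([3, 11]). *Ball partitioning of $\mathbb R^\ell$ with diameter $r$ separates $x$ and $y$ with probability $O(\sqrt\ell\,\|x-y\|/r)$. It splits $B(x,\sigma)$ with probability at most $4\ell\sigma/r$.*

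For the second claim, the ball is unsplit if the earliest center within $r/2+\sigma$ of $x$ lies within $r/2-\sigma$. For $\sigma\le r/2$, this has probability $\big(\frac{r-2\sigma}{r+2\sigma}\big)^\ell\ge1-4\ell\sigma/r$.

**Lemma 2** ([12]). *For $p,q\in Y$, with the sum taken over all integer powers of two,*
$$\sum_\sigma\sigma\Pr[c_\sigma(p)\ne c_\sigma(q)]\le(1+\ln|Y|)\,\|p-q\|.$$

*Proof.* Order $Y$ as $u_1,u_2,\dots$ by distance to $\{p,q\}$. If the centers differ, the point $u_i$ of smallest priority in the union of the two balls lies in only one of them. Then $\beta\sigma$ lies between $\|u_i-p\|$ and $\|u_i-q\|$, in an interval $I_i$ of length at most $\|p-q\|$. Also $u_i$ has the smallest priority among $u_1,\dots,u_i$, an independent event of probability $1/i$. Finally, $\sum_\sigma\sigma\Pr[\beta\sigma\in I_i]=|I_i|$. ∎

**Lemma 3.** *Suppose the vertices of a tree carry total mass at most 1, and let $\theta>0$. One can delete fewer than $1/\theta$ vertices so that every remaining component has mass at most $\theta$.*

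*Proof.* Root the tree. Repeatedly choose a lowest vertex whose remaining subtree has mass above $\theta$, delete that vertex, and set its subtree aside. Each step sets aside mass more than $\theta$. ∎

**Lemma 4** (after [2]). *Every algorithm has distortion $\Omega(\log n)$.*

*Proof.* Take a dominating tree for the grid $[L]^2$, where $L$ is a power of two in $[\sqrt n/2,\sqrt n]$. Consider a dyadic square of side $w\ge8$. By Lemma 3, there is a vertex $z$ such that each component of $T-z$ contains at most half of the square.

The points within tree distance $w/16$ of $z$ have Euclidean diameter at most $w/8$. They meet at most $w/4$ rows and $w/4$ columns. Call a row or column *clean* if it avoids these points and has no unit edge of tree length above $w/8$. A clean line lies in one component of $T-z$. Hence either no column is clean or at most half of the rows are. In both cases the square has at least $w/4$ edges of tree length above $w/8$.

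The whole grid therefore has at least $L^2/(4w)$ such edges. Summing over $w$, its fewer than $2L^2$ edges have total tree length $\Omega(L^2\log L)$. This holds with probability at least $1/2$. ∎

## 3 OBLIVIOUS LABELINGS AND THEIR DISTORTION

A *labeling* of a set assigns each element a vertex of $T$ or the symbol $\bot$. We use two labelings $a$ and $b$, one for each endpoint of a pair. Any inequality involving $\mathrm{dist}_T(a(x),b(y))$ is taken to be false if either label is $\bot$.

A *random step* in a cube $Q=[w]^k$, $w\ge2$, is a pair $(x,y)$ drawn as follows. Choose $x\in Q$, $i\in[k]$ and $\xi\in\{-1,0,1\}$ uniformly. Let $y=x+\xi e_i$ if this point is in $Q$, and $y=x$ otherwise. Both marginals are uniform, and $\Pr[y=x\mid x]\in[1/3,2/3]$.

**Lemma 5.** *Let $a,b$ be labelings of $Q=[w]^k$, and let $\rho>0$. Define*

- *$\alpha=\Pr[a(x)=\bot]+\Pr[b(x)=\bot]$ for uniform $x$;*
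- *$\kappa=\Pr[\mathrm{dist}_T(a(x),b(y))\le\rho]$ for independent uniform $x,y$;*
- *$\lambda=\Pr[\mathrm{dist}_T(a(x),b(y))>\rho/2]$ for a random step $(x,y)$.*

*Then for every $\theta\in[2^{-k},1]$,*
$$\lambda+\alpha+\frac{\sqrt\kappa}{\theta}\ \ge\ \frac{\log(1/\theta)}{6kw}.$$

*Proof.* Give each vertex $v$ the mass $\Pr_y[b(y)=v]$, and let $Z$ be the set deleted by Lemma 3. Call $(x,y)$ *blocked* if $a(x)=\bot$, or $b(y)=\bot$, or the tree path from $a(x)$ to $b(y)$ contains a vertex of $Z$. Let $\gamma$ be the probability that a random step is blocked.

We first bound $\gamma$ from above. Let $B_z$ be the tree ball of radius $\rho/2$ around $z$. A blocked step not counted by $\alpha$ or $\lambda$ has both labels in $B_z$ for some $z\in Z$. For each $z$,
$$\Pr_x[a(x)\in B_z]\cdot\Pr_y[b(y)\in B_z]\le\kappa,$$
so one of the two factors is at most $\sqrt\kappa$. A step has uniform marginals, and hence
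$$\gamma\le\lambda+\alpha+\sqrt\kappa/\theta.$$

We next bound $\gamma$ from below. Let $h(y)$ be the component of $T-Z$ that contains $b(y)$. If there is none, give $h(y)$ a value used by no other point. Each value has probability at most $\max\{\theta,w^{-k}\}=\theta$. The coordinates of a uniform $x$ are independent, so
$$\log\frac1\theta\le H(h(x))=\sum_iI(h(x);x_i\mid x_{<i})\le\sum_iI(h(x);x_i\mid x_{-i})=\sum_iH(h(x)\mid x_{-i}).$$

Suppose $h$ changes value $g$ times along an axis-parallel line. Its entropy on that line is at most $\log(g+1)\le g$, and a random step along that line crosses a change with probability $2g/(3w)$. Averaging over lines and directions shows that a random step satisfies
$$\Pr[h(x)\ne h(y)]\ge\frac{2\log(1/\theta)}{3kw}.$$

If neither $(x,x)$ nor $(x,y)$ is blocked, then $b(x)$, $a(x)$ and $b(y)$ lie in one component, so $h(x)=h(y)$. A step stays in place with probability at least $1/3$, so $(x,x)$ is blocked with probability at most $3\gamma$. Thus $\Pr[h(x)\ne h(y)]\le4\gamma$, and the lemma follows. ∎

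We now apply this at many scales. Let $U=[2^m]^k$, and let $\nu_0$ be the law of a random step in $U$. For $j\in[m]$, let $\nu_j$ be the law of two independent uniform points in a uniformly chosen dyadic subcube of side $2^j$. Put
$$\rho_j=2^j\sqrt k/64.$$
Under $\nu_j$, each coordinate independently satisfies $|x_i-y_i|\ge2^j/4$ with probability at least $1/2$. If at least $k/4$ coordinates do so, then $\|x-y\|\ge8\rho_j$. By Hoeffding's inequality,

$$\Pr_{\nu_j}\big[\|x-y\|<8\rho_j\big]\le e^{-k/8}. \tag{2}$$

**Lemma 6.** *Let $12\le m\le k/64$. Consider a random tree $T$, random labelings $a,b$ of $U$, and an event $\mathcal A$. With the points $x,y$ drawn independently of these objects, suppose that:*

*(i) $\Pr[\mathcal A]\ge1/3$;*

*(ii) $\Pr[a(x)=\bot]+\Pr[b(x)=\bot]\le4^{-m}$ for uniform $x$;*

*(iii) $\Pr_{\nu_j}[\mathcal A\text{ and }\mathrm{dist}_T(a(x),b(y))\le\rho_j]\le2^{-k/8}$ for every $j\in[m]$.*

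*Then $\Pr_{\nu_0}[\mathrm{dist}_T(a(x),b(y))>\rho_j/2]\ge2^{-j}/2000$ for every $j\in[m]$.*

*Proof.* For each outcome in $\mathcal A$, apply Lemma 5 to every dyadic subcube of side $2^j$, with $\rho=\rho_j$ and $\theta=2^{-k/32}$. The law of a random step in a random subcube is pointwise at most $2\nu_0$. Average over outcomes and subcubes, using concavity of the square root. Twice the desired probability is then at least
$$\frac13\cdot\frac{2^{-j}}{192}-4^{-m}-2^{-k/16}2^{k/32}\ \ge\ 2^{-j}\Big(\frac1{576}-2\cdot2^{-m}\Big)\ \ge\ \frac{2^{-j}}{1000}.\qquad∎$$

We will turn these tail bounds into an expectation. If $X\ge0$ satisfies $\Pr[X>\rho_j/2]\ge2^{-j}/4000$ for all $j\in[m]$, then

$$\mathbb E X\ge\sum_{j=1}^m\frac{\rho_j}4\Pr[X>\rho_j/2]=\Omega(m\sqrt k). \tag{3}$$

## 4 LOWER BOUNDS FOR TREE EMBEDDINGS

We may assume that $n$ is even. A list $z_1,\dots,z_n\in U$ encodes the input whose $u$th point is $(nz_u,u)$, padded with constant coordinates. We will always have $k\le\log n$ and $2^m\le n$, so these are distinct points of $[\Delta]^d$.

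Divide all Euclidean and tree distances by $n$. The distance between positions $u$ and $v$ then lies between $\|z_u-z_v\|$ and $\|z_u-z_v\|+1$. If these positions hold a pair drawn from $\nu_0$, an algorithm of distortion $D$ gives them expected tree distance at most $2D$.

### 4.1 Descriptions

*Proof of the lower bound in Theorem 1.* Let $k=\lfloor\log(n/S)\rfloor$ and $m=\lfloor k/64\rfloor$. By Lemma 4, it suffices to prove $D=\Omega(k^{3/2})$ when $k$ exceeds a large constant.

Independently for each $i\le n/2$, choose a uniform type $\tau_i\in\{0,\dots,m\}$ and draw $(z_{2i-1},z_{2i})\sim\nu_{\tau_i}$. Write $Z_i=(\tau_i,z_{2i-1},z_{2i})$. Let $M$ consist of the description and one more bit, which says whether the tree dominates the input.

Some index $i$ satisfies $I(Z_i;M\mid\omega)\le2(S+1)/n\le4\cdot2^{-k}$. Fix it. By Pinsker's inequality, replacing $Z_i$ by an independent copy changes the law of $(\omega,M,Z_i)$ by at most $2\cdot2^{-k/2}$ in total variation. After conditioning both laws on any one type, their distance is at most
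$$\eta=2(m+1)2^{-k/2}.$$

Let $a(x)$ and $b(y)$ be the vertices that the described map assigns to $(nx,2i-1)$ and $(ny,2i)$. Let $\mathcal A$ be the event that the extra bit indicates domination. All of these are determined by $(\omega,M)$.

Conditions (i) and (ii) of Lemma 6 are immediate. For the actual input with $\tau_i=j\ge1$, the event in (iii) implies $\|z_{2i-1}-z_{2i}\|\le\rho_j$. By (2), its probability for an independent pair is at most $e^{-k/8}+\eta\le2^{-k/8}$. So (iii) holds too.

Apply Lemma 6, and transfer its conclusion back to the actual input conditioned on $\tau_i=0$. The tree distance of pair $i$ exceeds $\rho_j/2$ with probability at least $2^{-j}/2000-\eta\ge2^{-j}/4000$. By (3), $2D=\Omega(m\sqrt k)=\Omega(k^{3/2})$. ∎

### 4.2 Decoys

For the other two bounds we take $k=\lfloor\log n\rfloor$ and some $m\le k/64$. Condition (iii) then asks for a polynomially small probability, although the algorithm may fail half of the time. We bridge this gap by hiding one pair among many like it.

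Let $t=\lceil n^{1/7}\rceil$. Choose a uniformly random sequence of $tm+1$ disjoint pairs of positions, each with one position in each half of the list. For each $j\in[m]$, designate $t$ of these pairs as *$j$-decoys* and fill them independently from $\nu_j$. The last pair $(u^*,v^*)$ is the *spare*. Fill all positions outside the decoys, including the spare, independently and uniformly from $U$. We call these positions *free*; each half has at least $n/4$ of them.

This is the *base input*. To *plant* $(x,y)$ is to overwrite the spare with $(x,y)$.

**Lemma 7.** *(a) On the base input, with probability at least $1/2-o(1)$, every $j$-decoy has tree distance at least $8\rho_j$, for every $j$.*

*(b) Suppose $(x,y)\sim\nu_j$ is planted, where $j\ge1$. The probability that the spare has tree distance at most $\rho_j$ while no $j$-decoy does is at most $1/(t+1)$.*

*Proof.* Part (a) follows from domination and (2), because $tme^{-k/8}=o(1)$. In (b), the spare and the $j$-decoys are exchangeable, since the algorithm sees only the list and $\omega$. At most one of these $t+1$ pairs can be the only one within tree distance $\rho_j$. ∎

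### 4.3 Communication

*Proof of the lower bound in Theorem 2.* Let $S'=\max\{S,\sqrt n\}$, $K=n/S'$ and $m=\lfloor(\log K)/64\rfloor$. Since $\log K\ge\frac12\log(n/S)$, Lemma 4 reduces our task to proving $D=\Omega(m\sqrt k)$ for $m\ge12$. Alice holds the first half of the list and Bob holds the second.

*Testing the decoys.* After the protocol ends, we reveal the decoys and have the machines test them. For a $j$-decoy, root $T$ and cut it at all depths congruent to a uniform shared offset modulo $4\rho_j$. Two vertices at distance at least $8\rho_j$ land in different pieces almost surely. Two vertices at distance at most $\rho_j$ do so with probability at most $1/4$.

The machines repeat this $O(\log n)$ times and compare their pieces using shared $O(\log n)$-bit hashes. They declare the decoy *far* if the hashes differ every time. On every input, with probability at least $1-1/n$, every $j$-decoy at tree distance at least $8\rho_j$ is declared far, and none at distance at most $\rho_j$ is. The extended transcript $\Pi$ has at most $S+O(tm\log^2n)\le2S'$ bits.

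*Constructing the labelings.* Run the extended protocol on the base input. Let $\mathcal A$ be the event that all decoys are declared far. Let $W$ consist of all shared randomness, the positions and contents of the decoys, and the positions of the spare.

Given $W$, the free inputs that produce $\Pi$ form a rectangle $F_A\times F_B$. Define
$$\varphi_A(x)=|U|\Pr[z_{u^*}=x\mid W,\Pi],\qquad\varphi_B(y)=|U|\Pr[z_{v^*}=y\mid W,\Pi].$$
For each $x\in U$, set $a(x)=\bot$ with probability $\max\{0,1-\varphi_A(x)\}$. Otherwise, sample Alice's input uniformly from $F_A$ subject to $z_{u^*}=x$, and let $a(x)$ be her output for position $u^*$. Define $b$ in the same way from $F_B$. All these samples are independent given $(W,\Pi)$.

Given $W$, planting $(x,y)$ multiplies the probability of $\Pi$ by $\varphi_A(x)\varphi_B(y)$. Given $\Pi$ as well, the two planted inputs are independent and have exactly the laws used to define $a(x)$ and $b(y)$. In our construction, both labels are defined with probability
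$$\min\{1,\varphi_A(x)\}\cdot\min\{1,\varphi_B(y)\}\le\varphi_A(x)\varphi_B(y).$$
We obtain the following comparison.

> $(\ast)$ For each $x,y$, the probability that both labels are defined and $(W,\Pi,a(x),b(y))$ has a given property is at most the probability that, with $(x,y)$ planted, $W$, the transcript and the spare's two outputs have that property.

*Checking Lemma 6.* Condition (i) follows from Lemma 7(a).

For (ii), the position $u^*$ is uniform among at least $n/4$ free positions with independent contents. Hence $I(z_{u^*};\Pi\mid W)\le8/K$. For uniform $x$, the probability that $a(x)=\bot$ is the expected total variation distance between the conditional law of $z_{u^*}$ and the uniform law. By Pinsker's inequality this is at most $2/\sqrt K$. The same holds for $b$, and $4/\sqrt K\le4^{-m}$.

For (iii), combine $(\ast)$, Lemma 7(b), and the error bound for the tests. The probability is at most $1/(t+1)+1/n\le2^{-k/8}$.

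Lemma 6 now applies. By $(\ast)$, its tail bounds also hold for the spare when a pair from $\nu_0$ is planted. By (3), $2D=\Omega(m\sqrt k)$. ∎

### 4.4 Rounds

*Proof of Theorem 3.* Let $m=\lfloor k/64\rfloor$, and identify $U$ with $\{0,1\}^{mk}$.

Following [18], we first show that each output reads few inputs. Fix $\omega$. Let $D_r$ be the largest degree, as a real polynomial in the bits of the list, of the indicator that a given machine has a given state after round $r$. Initially $D_0\le sm\le s^2$.

A machine hears from at most $s$ senders in a round. The indicator that it receives a specified collection of $g$ messages is a product of $g$ message indicators and the indicator that exactly $g$ machines send to it. The last factor is a polynomial of degree at most $s$ in the number of senders, because that number always lies in $\{0,\dots,s\}$. Accounting for the old state gives $D_{r+1}\le(2s+1)D_r$.

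A Boolean function of degree $g$ has a decision tree of depth at most $2g^4$ (Nisan and Smolensky; see [9]). Each point's vertex is a function of $s$ final state bits. It can therefore be computed by reading at most $2sD_R^4=s^{O(R+1)}$ positions. This is at most $\sqrt n$ if $c$ is small enough.

Now draw the base input. Let $\mathcal A$ be the event that every $j$-decoy has tree distance above $\rho_j$, for every $j$. To define $a(x)$, overwrite only $z_{u^*}$ with $x$ and run the decision tree for position $u^*$. Return $\bot$ if it reads position $v^*$, and its output otherwise. Define $b(y)$ symmetrically. When both labels are defined, they equal the spare's outputs with $(x,y)$ planted.

Condition (i) of Lemma 6 follows from Lemma 7(a). Given the decoys, the two spare positions are independent of each other and of the base input. So the sum in (ii) is at most $8/\sqrt n\le4^{-m}$.

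For (iii), the decision trees of the $j$-decoys read a spare position with probability $O(t/\sqrt n)$. If they do not, planting leaves their outputs unchanged and Lemma 7(b) applies. The probability in (iii) is thus at most $1/(t+1)+O(t/\sqrt n)\le2^{-k/8}$.

Lemma 6 and (3) give $2D=\Omega(m\sqrt k)=\Omega(\log^{3/2}n)$. ∎

## 5 TREE EMBEDDINGS FROM FEW BITS

We prove the upper bounds in Theorems 1 and 2 with one construction.

### 5.1 Setup

Apply a shared Johnson–Lindenstrauss map into $k=O(\log n)$ dimensions, scaled by 2. Round coordinates to multiples of $1/k$ and clip them to $[-4d\Delta,4d\Delta]$. For any desired constant $C$, with probability at least $1-n^{-C}$ no input point is clipped and all distances in $P$ are multiplied by factors in $[1,4]$.

We may therefore assume that $P$ lies in a fixed grid in $\mathbb R^k$, has minimum distance at least 1, and has diameter at most $2^J$ with $J=O(\log n)$. A point takes $O(\log^2n)$ bits to write. Our trees always have polynomial diameter, so events of probability $O(n^{-C})$ add only $O(1)$ to the distortion when $C$ is large.

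At each scale $r\in\{2^J,2^{J-1},\dots,1/8\}$ we give each point a label $h_r(p)$. Its path from the root follows these labels, and the edge at scale $r$ has weight $4r$. A *level-$r$ cluster* is a maximal subset of $P$ whose labels agree at all scales at least $r$.

If the labels of $p$ and $q$ first differ at scale $r$, then
$$8r\le\mathrm{dist}_T(p,q)\le16r. \tag{4}$$
Hence the tree dominates whenever every level-$r$ cluster has diameter at most $4r$.

Let $K$ be the least power of two with $K\ge(n/S)\log^5n$. If $K>n^{1/5}$, let each $h_r$ be a ball partitioning of diameter $r$. This is the construction of [11]. It uses no bits and has distortion $O(J\sqrt k)=O(\log^{3/2}n)$, which suffices because $\log(n/S)=\Omega(\log n)$. From now on assume $K\le n^{1/5}$.

### 5.2 The Algorithm

---

**Algorithm 1** Sampled centers, then repaired ball partitioning

**Stage 1.**

1. Define the centers $c_r$ of $P$ using shared priorities. Publish the set $N$ of points with priority at most $C'\log n/K$, where $C'$ is a large constant.
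2. For $p\notin N$, let $r(p)$ be the largest scale with $c_r(p)\notin N$. For $p\in N$, let $r(p)=0$.
3. For $r>r(p)$, let $h_r(p)=c_r(p)$.
4. For $r=r(p)$, let $h_r(p)$ be the cell of $p$ in an independent ball partitioning of diameter $r$. Cell names are distinct from center names. Call the level-$r(p)$ cluster of $p$ a *light cluster*.

**Stage 2.** For each light cluster $Y$, use fresh shared randomness indexed by its Stage 1 labels.

5. Choose a map $\psi:\mathbb R^k\to\mathbb R^\ell$ that multiplies distances in $Y$ by factors in $[1,3/2]$.
   - *Protocol:* take the identity, with $\ell=k$.
   - *Description:* draw $n$ independent Johnson–Lindenstrauss maps with $\ell=O(\log K)$, each failing on any given set of at most $K$ points with probability at most $1/K$. Take the first that works. If it is not the first map drawn, publish its index and one point of $Y$.
6. Define fresh centers $c'_\sigma$ of $\psi(Y)$. Draw independent ball partitionings $g_r$ of $\mathbb R^\ell$ with diameter $r$.
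7. For $p\in Y$ and $r<r(p)$, let $h_r(p)=g_r\big(c'_{r/K}(\psi p)\big)$.
8. Publish $p\in Y$ if some $g_r$ splits $B(\psi p,4r/K)$.

Report failure if no map works in Step 5, or if the publications would exceed $S$ bits.

---

The scale $r(p)$ exists for $p\notin N$, since $c_{1/8}(p)=p$.

With probability at least $1-n^{-C}$, we have $|N|=O(n\log n/K)$, and $N$ meets every ball $B(p,r)$ that holds more than $K$ input points, for all $p\in P$ and all scales $r$. Call this the *good event*. The light cluster of $p$ lies in $B(p,r(p))$, which misses $N$. So on the good event, every light cluster has at most $K$ points.

**Lemma 8.** *The labels of $p\in P$ are determined by $p$, the shared randomness, and the publications. With probability $1-O(n^{-C})$, the publications take $o(S)$ bits and no failure is reported.*

*Proof.* We have $c_r(p)\in N$ exactly when $B(p,\beta r)$ meets $N$. In that case $c_r(p)$ is the point of smallest priority in $N\cap B(p,\beta r)$. Thus $N$ determines the Stage 1 labels of any given input point. In particular, it determines which published points share the light cluster $Y$ of $p$, and hence which map $\psi$ is used.

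Consider Step 7. If $g_r$ does not split $B(\psi p,2r/K)$, then $h_r(p)=g_r(\psi p)$. Otherwise, take any $q\in Y$ with $\psi q$ in this ball. The ball $B(\psi q,4r/K)$ contains it and is also split, so $q$ was published. All candidates for $c'_{r/K}(\psi p)$ are therefore known.

For the size, fix a good outcome of Stage 1. By Lemma 1, Step 8 publishes a given point with probability $O(J\ell/K)$. Step 5 publishes a record for a given cluster with probability at most $1/K$, and fails with probability at most $K^{-n}$. The expected number of Stage 2 records is thus $O(n\log^2n/K)$.

There are at most $n$ light clusters. They contribute independently, with at most $K+1$ records each. By Hoeffding's inequality, the total exceeds its mean by $n/K$ with probability $\exp(-\Omega(n/K^4))\le\exp(-\Omega(n^{1/5}))$. Each record takes $O(\log^2n)$ bits. Including $N$, the total is $O(n\log^4n/K)=o(S)$. ∎

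The encoder writes down the publications. On points outside $P$, the decoder uses a default label wherever the rule above is undefined. In the protocol, the machines first broadcast their points of $N$, and then the points selected in Step 8. Both selections can be made locally.

**Lemma 9.** *Unless it reports failure, Algorithm 1 produces a dominating tree. Its distortion is $O(\log n+\sqrt\ell\log K)$.*

*Proof.* Clusters formed in Steps 3, 4 and 7 have diameter at most $4r$, $r$ and $r+4r/K$, respectively. This gives domination.

Fix $p,q\in P$ and let $\delta=\|p-q\|$. By (4), it suffices to bound the expected scale at which their labels first differ. Reporting failure only decreases distances, so we ignore it.

Suppose first that $p$ and $q$ do not share a light cluster. Their labels then first differ at a scale $r\ge\max\{r(p),r(q)\}$. Either $c_r(p)\ne c_r(q)$, or $r=r(p)=r(q)$ and Step 4 separates them. The partitionings of Step 4 are independent of $r(p)$. By Lemmas 1 and 2, this case contributes at most
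$$(1+\ln n)\,\delta+\sum_r r\Pr[r(p)=r]\cdot O\big(\sqrt k\,\delta/r\big)=O(\delta\log n).$$

Now fix a good outcome of Stage 1 in which $p$ and $q$ share a light cluster $Y$, and fix its map $\psi$. Let $\delta'=\|\psi p-\psi q\|\le3\delta/2$, and write $\sigma=r/K$. The two centers at scale $\sigma$ are within $\delta'+4\sigma$ of each other, and $g_r$ is independent of them. By Lemma 1,
$$r\Pr[h_r(p)\ne h_r(q)]\le O(\sqrt\ell)\,(\delta'+4\sigma)\,\Pr[c'_\sigma(\psi p)\ne c'_\sigma(\psi q)].$$
We sum the left side over three ranges of scales.

- The scales $r\le\delta'$ contribute at most $2\delta'$, by bounding each probability by 1.
- There are at most $\log K$ scales with $\delta'<r\le K\delta'$. Each has $\sigma\le\delta'$ and contributes $O(\sqrt\ell\,\delta')$.
- For $r>K\delta'$ we have $\delta'+4\sigma\le5\sigma$. By Lemma 2 applied to $\psi(Y)$, which has at most $K$ points, these scales contribute $O(\sqrt\ell\,\delta'\log K)$ in total.

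The sum is $O(\delta\sqrt\ell\log K)$, as required. ∎

*Proof of the upper bounds in Theorems 1 and 2.* We have $\log K=\log(n/S)+O(\log\log n)$. For descriptions, $\ell=O(\log K)$, so Lemmas 8 and 9 give distortion $O(\log n+\log^{3/2}(n/S))$. For protocols, $\ell=O(\log n)$, so they give $O(\log n+\sqrt{\log n}\,\log(n/S))$. ∎

## REFERENCES

[1] A. Ahanchi, A. Andoni, M. Hajiaghayi, M. Knittel, and P. Zhong. Massively parallel tree embeddings for high dimensional spaces. *SPAA*, 2023.

[2] N. Alon, R. M. Karp, D. Peleg, and D. West. A graph-theoretic game and its application to the $k$-server problem. *SIAM J. Comput.*, 1995.

[3] A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.

[4] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

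[5] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.

[6] Y. Bartal, O. N. Fandina, and S. W. Umboh. Online probabilistic metric embedding: A general framework for bypassing inherent bounds. *SODA*, 2020. arXiv:2408.16298.

[7] S. Bhore, A. Filtser, E. Oh, H. Shin, and H. Singh. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371, 2026.

[8] S. Bhore, A. Filtser, and C. D. Tóth. Online duet between metric embeddings and minimum-weight perfect matchings. arXiv:2310.14078, 2023.

[9] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: A survey. *Theor. Comput. Sci.*, 2002.

[10] G. Călinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SODA*, 2001.

[11] M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

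[12] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *STOC*, 2003.

[13] G. Goranci, S. H.-C. Jiang, P. Kiss, Q. Kong, Y. Qian, and E. Szilagyi. Tree embedding in high dimensions: Dynamic and massively parallel. arXiv:2510.22490, 2025.

[14] P. Indyk, A. Magen, A. Sidiropoulos, and A. Zouzias. Online embeddings. *APPROX-RANDOM*, 2010.

[15] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.

[16] I. Kerenidis, S. Laplante, V. Lerays, J. Roland, and D. Xiao. Lower bounds on information complexity via zero-communication protocols and applications. *FOCS*, 2012.

[17] R. O'Donnell, Y. Wu, and Y. Zhou. Optimal lower bounds for locality-sensitive hashing (except when $q$ is tiny). *ACM Trans. Comput. Theory*, 2014.

[18] T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). *SPAA*, 2016.
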